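# Exact Interferometric Inversion at the Identifiability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interferometric inversion asks for a signal in $\mathbb C^N$ given the pairwise cross-correlations of linear measurements taken by $S$ receivers. Known efficient methods require more data than the number of unknowns suggests. We show that for Gaussian sampling vectors almost no surplus is needed. With $S\ge3$ receivers, each frequency supplies $2S-1$ real equations, and fewer than $2N-1$ equations do not determine the signal. We give a polynomial-time algorithm that recovers it from $2N+O(\log N)$ equations. With two receivers, $(1+\varepsilon)N$ cross-correlations suffice, whereas $N-1$ do not. In Gaussian phase retrieval, by contrast, message passing stops short of the counting bound by a constant factor. Our algorithm starts with a reweighted Wirtinger flow with memory. It then runs gradient descent on a clipped loss while slowly removing a ridge penalty. A Kac–Rice estimate, valid at every scale, shows that the iterates can keep their objective value below that of the true signal.

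## 1 Introduction

Consider $S\ge2$ receivers, each taking one linear measurement of a signal $x\in\mathbb C^N$ at each of $M$ frequencies. Let $\mathbf L_i^m\in\mathbb C^N$ be the sampling vectors. *Interferometric inversion* is the recovery of $x$, up to a global phase, from

$$d_{ij}^m=f_i^m\overline{f_j^m},\qquad f_i^m=(\mathbf L_i^m)^Hx,\qquad i\ne j,\quad m=1,\dots,M.\tag{1}$$

Such data arise in passive radar and other wave-based imaging, where correlation removes the unknown phase of the source [2, 3]. Auto-correlations at a single receiver give the phase retrieval problem.

Yonel and Yazici [1] extended Wirtinger flow [4] to (1), calling the result Generalized Wirtinger Flow (GWF). They studied two receivers with $O(N\log N)$ Gaussian measurements, observed exact recovery from about $3N$, and applied the method to multi-static arrays. Their experiments suggested that cross-correlations need less oversampling than intensities.

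In this paper we ask whether efficient interferometric inversion needs oversampling at all. In the Gaussian model we prove the following.

*i)* For every $S\ge3$, polynomial-time exact recovery is possible with only $O(\log N)$ equations more than unknowns.

*ii)* For $S=2$, exact recovery is possible at every oversampling ratio above one, in time nearly linear in the size of the input.

The first statement is the main result. With a logarithmic surplus the Jacobian is almost square, and its condition number grows with $N$. An estimate of small constant error, which is what asymptotic message passing theory provides, is too coarse for the usual local convergence arguments. We close this gap by continuation.

Section 2 gives the formulation and prior art. Section 3 describes the algorithm, Section 4 states the theorems, and Section 5 proves them. Section 6 concludes. The lemmas are proved in Appendices A–C.

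## 2 Problem Formulation and Prior Art

### 2.1 The Gaussian Model and the Number of Equations

The sampling vectors are i.i.d. $\mathcal{CN}(0,I)$. The signal $x\ne0$ is arbitrary but independent of them. The number $S$ is fixed and $N\to\infty$. We write $\langle u,v\rangle=u^Hv$ and $\operatorname{dist}(w,x)=\min_\phi\|w-e^{\mathrm i\phi}x\|$. Gradients are taken in real coordinates.

Let $L$ be the $SM\times N$ matrix with rows $(\mathbf L_i^m)^H$, let $L_m$ be its block at frequency $m$, and put $z_m=L_mx$. For $S\ge3$ the data determine $z_mz_m^H$ almost surely, since $|f_i|^2=d_{ij}d_{ki}/d_{kj}$ for distinct $i,j,k$. We define the data block $Y_m$, and the number $r_S$ of real equations it carries, by

$$Y_m=d_{12}^m,\ \ r_2=2;\qquad\qquad Y_m=z_mz_m^H,\ \ r_S=2S-1\quad(S\ge3).$$

### 2.2 Prior Art

Lifting methods for (1) appear in [2, 3]. The theory of GWF [1, 5] rests on a restricted isometry property over all rank-one positive semidefinite matrices. That property is unavailable in our regime. For $S=2$ and a unit vector $x$ parallel to $\mathbf L_1^1+\mathbf L_2^1$, the single term $|d_{12}^1|^2/M$ is about $N^2/(4M)$.

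For Gaussian rank-one measurements, convex and nonsmooth methods achieve $O(N)$ samples without identifying the optimal constant [6, 7]. For $S\ge3$, the relations $L_mx\in\mathbb Cz_m$ are linear, as in the cross-relation method [8]. They determine $x$ when $(S-1)M\ge N-1$, which still exceeds the counting bound by a constant factor.

In Gaussian phase retrieval, the information-theoretic sampling ratios are $1$ (real) and $2$ (complex). Bayes-optimal approximate message passing (AMP) needs about $1.13$ and $2.027$ [9, 10]; see [11] for random initialization. Lattice reduction solves the noiseless real problem with $N+1$ samples [12], but it relies on the missing signs being discrete. Nearly square real systems with independent Gaussian coefficients and no planted solution are treated in [13].

Several of our tools are known.

- The warm start is an instance of generalized AMP [14]. We analyze it by Gaussian conditioning [15, 16], in a form close to [17].
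- Its initialization follows [18] and the two-phase argument of [19]. The eigenvalue bound uses an idea of Lehner [20].
- Ridge penalties in phase retrieval are studied in [21], and Kac–Rice formulas for empirical risks, at exponential scale in $N$, in [22].
- The last refinement is the subgradient method of [23].

The new ingredients are the inequality in Lemma 5.1 and, above all, the landscape estimate in Lemma 5.4.

## 3 A Continuation Framework for Exact Interferometric Inversion

We discard any frequencies beyond the number required in Section 4. Thus $M/N\to\alpha$, where $\alpha=1+\varepsilon$ for $S=2$ and $\alpha=2/r_S$ for $S\ge3$.

The energy $\|x\|^2$ is consistently estimated by $\frac4{\pi M}\sum|Y_m|$ for $S=2$ and by $\frac1{SM}\sum\operatorname{tr}Y_m$ for $S\ge3$. In Sections 3.1 and 3.2 the data are divided by this estimate, and the output is multiplied by its square root. Functions of $Y$ act block by block.

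### 3.1 The Spectral Initialization

Set

$$K(Y)=\frac{2}{\pi\alpha|Y|}\begin{pmatrix}0&Y\\ \overline Y&0\end{pmatrix}\ \ (S=2),\qquad K(Y)=\frac{Y}{\alpha(S-1)\operatorname{tr}Y}\ \ (S\ge3),$$

and $T=K(I+K)^{-1}$. If $Y$ is the data block of $Z\sim\mathcal{CN}(0,I_S)$, then

$$\alpha\mathbb E[Z^HKZ-\operatorname{tr}K]=1,\qquad k_2:=\alpha\operatorname{tr}K^2<1.\tag{2}$$

Indeed, for $S=2$ we have $\mathbb E|Y|=\pi/4$ and $k_2=8/(\pi^2\alpha)$. For $S\ge3$ we have $k_2=(S-\frac12)/(S-1)^2$. Put

$$k_1=\alpha\operatorname{tr}K,\qquad k_3=\alpha\mathbb E\|KZ\|^2,\qquad q_0=\frac{1-k_2}{1-k_2+k_3}.$$

With $v$ a unit eigenvector for the largest eigenvalue of $L^HTL$, initialize $w^0=\sqrt{q_0}\,v$ and $u^0=TLw^0$.

### 3.2 Reweighted Iterations with Memory

For $q\in(0,1)$ let $\sigma^2=1-q$ and $X=q\|Z\|^2$. For $S=2$, with $\Del=Y-p_1\overline{p_2}$, define

$$g_q(p,Y)=\frac{(\Delta p_2,\ \overline\Delta p_1)}{\|p\|^2+\sigma^2},\qquad \mathcal I(q)=\mathbb E\frac X{X+\sigma^2}.$$

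For $S\ge3$ define

$$g_q(p,Y)=\Big(I-\frac{pp^H}{2\|p\|^2+\sigma^2}\Big)\Big(\frac{Yp}{\|p\|^2+\sigma^2}-p\Big),\qquad \mathcal I(q)=\mathbb E\Big[\frac{(S-1)X}{X+\sigma^2}+\frac X{2X+\sigma^2}\Big].$$

The iterations are

$$q_{k+1}=\frac{\alpha\mathcal I(q_k)}{\alpha\mathcal I(q_k)+1-q_k},\quad u^{k+1}=\frac{g_{q_k}(Lw^k-u^k,Y)}{\alpha\mathcal I(q_k)+1-q_k},\quad w^{k+1}=q_{k+1}w^k+\frac{L^Hu^{k+1}}N.\tag{3}$$

For $S=2$, the vector $-L^Hg_q(Lw,Y)$ is the GWF gradient with one weight per measurement.

### 3.3 Continuation in the Ridge Penalty

Let $S\ge3$. Choose $\hat z_m$ with $\hat z_m\hat z_m^H=Y_m$, and define

$$R_m=\|\hat z_m\|,\qquad W=\{w:L_mw\in\mathbb C\hat z_m\text{ for all }m\},\qquad (Aw)_m=\langle\hat z_m,L_mw\rangle/R_m.$$

It remains to solve $|Aw|=R$ on $W$.

Given a scale $\ell>0$ and a small constant $\kappa$, put $\lambda=M\ell^2/2$ and $\nu=\kappa\ell$. Let $\chi$ be the even function with

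$$\chi(0)=\chi'(0)=0,\qquad \chi''(s)=\tfrac12\min\{1,(2-|s|/\nu)_+\}.$$

The objective on $W$ is

$$F_\ell(w)=\sum_mR_m^2\,\chi\Big(\frac{|(Aw)_m|^2}{R_m^2}-1\Big)+\lambda\|w\|^2.\tag{4}$$

Start at a small constant $\ell=\ell_0$, with $w$ equal to $1-\ell_0^3$ times the projection of $w^k$ onto $W$. For suitable absolute constants $C'$ and $C''$, repeat

$$w\leftarrow w-M^{-C'}\nabla F_\ell(w),\qquad \ell\leftarrow\max\{\ell-M^{-C''},\,M^{-12}\}\tag{5}$$

until $\ell=M^{-12}$.

### 3.4 Algorithm Summary and Computational Complexity

Let $Q(w)$ be the vector of cross-correlations generated by $w$ if $S=2$, and the vector $|Aw|^2$ if $S\ge3$.

- **Warm start.** Compute the spectral initialization and run a constant number of iterations (3).
- **Continuation.** If $S\ge3$, run (5).
- **Refinement.** With $f(w)=\|Q(w)-Q(x)\|_1$, iterate $w\leftarrow w-f(w)\xi/\|\xi\|^2$, where $\xi$ is the chain-rule subgradient of $f$ at $w$. Stop if $f(w)=0$.

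The eigenvector requires $O(\log N)$ shifted power iterations, because the spectral gap is of constant relative size. Computing $W$ takes $O(N^3)$ arithmetic operations. Every iteration takes $O(N^2)$.

## 4 Theory of Exact Inversion at the Threshold

**Theorem 4.1** (Three or more receivers). *There is an absolute constant $C_0$ with the following property. Fix $S\ge3$ and suppose that*

$$(2S-1)M\ \ge\ 2N+C_0\log N.$$

*Then, with probability $1-o(1)$, for every $\tau\in(0,\frac12)$ the algorithm attains $\operatorname{dist}(w,x)\le\tau\|x\|$ within $N^{O(1)}\log(1/\tau)$ arithmetic operations.*

*Proof.* See Section 5.2. ∎

**Theorem 4.2** (Two receivers). *Let $S=2$, fix $\varepsilon>0$, and suppose that $M\ge(1+\varepsilon)N$. Then the same conclusion holds with $O_\varepsilon(N^2\log(N/\tau))$ operations.*

*Proof.* See Section 5.3. ∎

**Proposition 4.3** (The counting bound). *If $r_SM\le2N-2$, then almost surely infinitely many signals that are distinct modulo global phase produce the same data as $x$.*

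*Proof.* The data map is polynomial. Its differential has real rank at most $r_SM$; for $S\ge3$ this follows from the phase invariance of each block. For fixed $L$, the rank is maximal, and hence locally constant, at almost every signal. The fiber through such a signal is locally a manifold of dimension at least $2N-r_SM\ge2$. Fubini's theorem, unitary invariance and homogeneity give the claim for every fixed $x\neq0$. ∎

**Remark.**

1. Linear data require $N/S$ frequencies. For $S\ge3$, correlated data require $N/(S-\frac12)+O(\log N)$. Losing the phase of the source therefore costs half a receiver, even for efficient algorithms.
2. Our estimates use the finiteness of $\mathbb E\|Z\|^{-2}=1/(S-1)$. This moment diverges for phase retrieval.
3. The theorems concern noiseless data, Gaussian sampling vectors and a fixed signal. They do not cover the deterministic radar model of [1]. The running-time exponent in Theorem 4.1 is large and has not been optimized.

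## 5 Proofs of Theorems 4.1 and 4.2

The algorithm is equivariant under scaling, so we take $\|x\|=1$. "With high probability" means with probability $1-o(1)$.

### 5.1 The Warm Start

**Lemma 5.1.** *Let $P\sim\mathcal{CN}(0,qI_S)$ and $Z-P\sim\mathcal{CN}(0,\sigma^2I_S)$ be independent. Let $Y$ be the data block of $Z$, and let $g=g_q(P,Y)$. Then*

$$\mathbb E[g\mid P]=0,\qquad \mathbb E\langle Z-P,g\rangle=\mathbb E\|g\|^2=\sigma^2\mathcal I(q),\qquad \mathcal I(q)>\tfrac12r_Sq.$$

*Proof.* See Appendix A.1. ∎

**Lemma 5.2.** *For each fixed $k$, $\operatorname{dist}^2(w^k,x)\to1-q_k$ in probability.*

*Proof.* See Appendix A.3. ∎

Since $\alpha r_S\ge2$, Lemma 5.1 gives

$$\frac{q_{k+1}}{1-q_{k+1}}=\frac{\alpha\mathcal I(q_k)}{1-q_k}>\frac{q_k}{1-q_k}.$$

The update is continuous and has no fixed point in $(0,1)$, so $q_k\to1$. Hence the warm start achieves any prescribed constant accuracy.

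The next lemma governs the refinement.

**Lemma 5.3.** *Suppose that $\|Q(v)\|_1\le B\|v\|^2$ for all $v$, and that the differential satisfies $\|Q'(x)v\|_1\ge\mu\|v\|$ whenever $\langle x,v\rangle$ is real. If $\operatorname{dist}(w,x)\le\mu/(5B)$, a refinement step multiplies $\operatorname{dist}^2(w,x)$ by at most $1-\mu^2/(50B^2)$.*

*Proof.* See Appendix C. ∎

### 5.2 Proof of Theorem 4.1

Condition on $z=Lx$. The restriction of $L$ to $x^\perp$ remains standard Gaussian. Its components orthogonal to the vectors $z_m$ define $W\cap x^\perp$, and they are independent of its components along the $z_m$. Thus, up to irrelevant row phases, in an orthonormal basis of $W$ beginning with $x$,

$$A=[\,R\mid G\,],\qquad G\in\mathbb C^{M\times d}\text{ standard Gaussian},\qquad d=N-1-(S-1)M.\tag{6}$$

The variables $R_m^2$ are i.i.d. Gamma$(S)$ and independent of $G$. Put $n=2d$. The surplus of equations is

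$$E:=M-n=(2S-1)M-2N+2=C_0\log N+O(1).$$

**Lemma 5.4** (Landscape). *There are absolute constants $C_0,C_1$, and constants $\kappa,t_0>0$ depending on $S$, such that the following holds with high probability for each sufficiently small constant $\ell_0$. Let $\ell\in[M^{-12},\ell_0]$, and let $w\in W$ satisfy $F_\ell(w)\le F_\ell(x)$ and $t(w):=1-|\langle x,w\rangle|\le t_0$. Then*

*(a) $t(w)<\ell/\kappa$;*

*(b) either $F_\ell(w)\le F_\ell(x)-M^{-C_1}$ or $\|\nabla F_\ell(w)\|\ge M^{-C_1}$.*

*Proof.* See Appendix B. ∎

We show that continuation maintains the hypotheses of this lemma. Take $\ell_0\le\kappa t_0/2$ and a warm start of error at most $\ell_0^3/10$.

Align the phase of $w$ with $x$, and put $e=A(w-x)$. The argument of $\chi$ in (4) is $2\operatorname{Re}e_m/R_m+|e_m|^2/R_m^2$. Since $\chi(s)\le s^2/4$ and $|\chi'|\le1$, the sum in (4) is at most $2\|e\|^2$. At the starting point,

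$$\|w-x\|\le2\ell_0^3,\qquad \|w\|^2\le1-0.9\,\ell_0^3.$$

Also $\|A\|^2=O(M)$ with high probability. For small $\ell_0$ it follows that $t(w)\le t_0$ and

$$F_{\ell_0}(w)-F_{\ell_0}(x)\le O(M\ell_0^6)-0.45\,M\ell_0^5<0.$$

Since $F_\ell(x)=\lambda$, the sublevel set lies in the unit ball. On bounded sets, the gradient, the Hessian and the $\ell$-derivative of $F_\ell$ are polynomially bounded. For large $C'$, a gradient step therefore lowers $F_\ell$ by at least $\frac12M^{-C'}\|\nabla F_\ell\|^2$. By (b), after the step,

$$F_\ell(w)\le F_\ell(x)-\tfrac12M^{-C'-2C_1}.$$

For large $C''$, the update of $\ell$ preserves $F_\ell(w)\le F_\ell(x)$. By (a), we had $t(w)<t_0/2$ before the step. The step has length $o(1)$, so $t(w)\le t_0$ is preserved as well.

At termination, (a) gives $\operatorname{dist}^2(w,x)\le2t(w)\le2M^{-12}/\kappa$.

It remains to apply Lemma 5.3, with $B=\|A\|^2$. For $v=(c,h)$ with $c$ real,

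$$(Q'(x)v)_m=2R_m\big(cR_m+\operatorname{Re}(Gh)_m\big).$$

The real matrix of $(c,h)\mapsto cR+\operatorname{Re}Gh$ consists of the column $R$ and $n\le M-2$ independent Gaussian columns. With high probability, each column is at distance at least $M^{-2}$ from the span of the others. Its least singular value is then at least $M^{-3}$. Also $\min_mR_m\ge1/M$ with high probability. So we may take $\mu=M^{-4}$, and the final iterate of (5) lies within distance $\mu/(5B)$ of the solution set. ∎

### 5.3 Proof of Theorem 4.2

We may take $B=\|L\|^2=O(M)$. By Section 5.1, it suffices to verify Lemma 5.3 with $\mu\ge c(\varepsilon)M$.

Write a unit vector as $v=cx+h$, with $c$ real and $h\perp x$. Given $z$, the entries of $Q'(x)v$ are independent with laws $\mathcal{CN}(2cY_m,\|z_m\|^2\|h\|^2)$.

If $\|h\|$ is below a small constant $c_0$, then $\|Q'(x)v\|_1\ge2|c|\|Y\|_1-2Bc_0\ge M$ with high probability, uniformly in $v$.

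Otherwise, since $\mathbb E\|z_m\|^{-2}=1$, each entry has modulus at most $s$ with probability at most $s^2/c_0^2$. The exponential Markov inequality gives, for $\theta>1$,

$$\mathbb P\big(\|Q'(x)v\|_1\le M/\theta\big)\le\big(2e/(c_0\theta)^2\big)^M.$$

The map $v\mapsto\|Q'(x)v\|_1$ is $2B$-Lipschitz. A net of mesh $1/(C\theta)$ has at most $(3C\theta)^{2N}$ points. Since $M\ge(1+\varepsilon)N$, the union bound tends to zero for a large constant $\theta=\theta(\varepsilon)$. Hence $\mu=M/(2\theta)$ is admissible. ∎

## 6 Conclusion

In the Gaussian model, the efficient threshold for interferometric inversion matches the counting bound for every number of receivers. From three receivers on, the two agree up to $O(\log N)$ equations. We have not removed this logarithm, nor obtained a logarithmic surplus for two receivers. The extension to structured sampling vectors also remains open.

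## A Lemmas for the Warm Start

### A.1 Proof of Lemma 5.1

Condition on $P$. We check that each coordinate of $g$ is the linear regression of the corresponding coordinate of $Z-P$ on a centered statistic.

For $S=2$, the statistics are $\Delta=Y-P_1\overline{P_2}$ and $\overline\Delta$. Their variance is $\sigma^2(\|P\|^2+\sigma^2)$. Their covariances with $Z_1$ and $Z_2$ are $\sigma^2P_2$ and $\sigma^2P_1$, respectively.

For $S\ge3$, rotate so that $P=(\|P\|,0,\dots,0)$. The statistics are $|Z_1|^2-\|P\|^2-\sigma^2$ and $Z_j\overline{Z_1}$ for $j\ge2$. Their variances are $\sigma^2(2\|P\|^2+\sigma^2)$ and $\sigma^2(\|P\|^2+\sigma^2)$. Each has covariance $\sigma^2\|P\|$ with its coordinate.

This proves the identities. For the inequality, note that $\mathcal I(q)\ge\frac12r_S\,\mathbb E[X/(X+\sigma^2)]$. Strict convexity of $1/s$ gives

$$\mathbb E\frac1{q\|Z\|^2+1-q}<\frac q{S-1}+1-q\le1.$$

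Hence $\mathbb E[X/(X+\sigma^2)]>1-\sigma^2=q$. ∎

### A.2 Gaussian Conditioning and State Evolution

In this appendix, $G$ is the restriction of $L$ to $x^\perp$. It is independent of $z$. Asymptotic statements hold in probability.

**Lemma A.1.** *Choose orthonormal columns $V=(v_1,\dots,v_k)$ and $U=(u_1,\dots,u_k)$ in the order $v_1,u_1,v_2,\dots$. Each may depend on $z$, on independent randomness, and on the earlier products $Gv_j$ and $G^Hu_j$. On an enlarged probability space there are independent standard Gaussian matrices $\Phi,\Psi$, independent of $z$, and a $k\times k$ matrix $\mathcal E$ with $\mathbb E\|\mathcal E\|_F^2=k^2$, such that*

$$GV=\Phi+U(\Psi^HV-\mathcal E),\qquad G^HU=\Psi+V(\Phi^HU-\mathcal E^H).$$

*Proof.* Given the past, $G$ is standard Gaussian between the orthogonal complements of the directions already queried.

Obtain $\phi_j$ from $Gv_j$ by replacing its components along $u_1,\dots,u_{j-1}$ with fresh Gaussians. Obtain $\psi_j$ from $G^Hu_j$ by replacing its components along $v_1,\dots,v_j$ in the same way. Each is standard Gaussian and independent of the past.

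The replaced components are $\langle u_i,Gv_j\rangle=\langle\psi_i,v_j\rangle$ for $i<j$, and $\langle v_i,G^Hu_j\rangle=\langle\phi_i,u_j\rangle$ for $i\le j$. The identities follow with $\mathcal E_{ij}=\langle u_i,\phi_j\rangle$ for $i<j$ and $\mathcal E_{ij}=\langle\psi_i,v_j\rangle$ for $i\ge j$. Each entry is $\mathcal{CN}(0,1)$. ∎

Call $g(p,Y)$ *admissible* if it has at most linear growth and, for every $\epsilon>0$, satisfies

$$\|g(p+p',Y)-g(p,Y)\|\le\epsilon(1+\|p\|^2+\|Y\|^2)+C_\epsilon\|p'\|.\tag{7}$$

The map $K(Y)p$ is admissible. So is $g_q$, because it is continuous with linear growth. For $g_q$, the same argument gives (7) with $Y$ perturbed as well.

**Lemma A.2.** *Let $w^0=c_0x+\tau_0v_1$, with $v_1\perp x$ a fixed unit vector, and let $u^0=0$. For admissible $g_k$, set*

$$p^k=Lw^k-u^k,\qquad u^{k+1}=g_k(p^k,Y),\qquad w^{k+1}=L^Hu^{k+1}/N-b_kw^k.$$

*Here, with $\Xi\sim\mathcal{CN}(0,I_S)$ independent of $Z$ and $\hat g=g_k(c_kZ+\tau_k\Xi,Y)$,*

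$$b_k=\alpha\mathbb E\langle\Xi,\hat g\rangle/\tau_k,\qquad c_{k+1}=\alpha\mathbb E\langle Z,\hat g\rangle-b_kc_k,\qquad \tau_{k+1}^2=\alpha\mathbb E\|\hat g\|^2.$$

*Assume that all $\tau_k>0$. Let $h^k$ be the projection of $w^k$ on $x^\perp$. Over a fixed number of steps, form $V,U$ by Gram–Schmidt from $h^0,u^1,h^1,\dots$, completing arbitrarily in case of dependence. Then $\langle x,w^k\rangle\to c_k$, $\|h^k\|\to\tau_k$, and*

$$p^k=c_kz+\Phi V^Hh^k+o(\sqrt N),\qquad h^{k+1}=\Psi U^Hu^{k+1}/N+o(1).\tag{8}$$

*Proof.* The assertions on $w^0$ and $p^0$ are exact. Assume them for $w^k$ and $p^k$, and put $\beta=V^Hh^k$. By (7),

$$u^{k+1}=g_k(c_kz+\Phi\beta,Y)+o(\sqrt N).$$

The law of large numbers holds uniformly over $\beta$ in a ball of fixed dimension. It gives

$$\|u^{k+1}\|^2/N\to\tau_{k+1}^2,\qquad \langle z,u^{k+1}\rangle/N\to\alpha\mathbb E\langle Z,\hat g\rangle,\qquad \Phi^Hu^{k+1}/N=b_k\beta+o(1).$$

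For the last relation, note that for deterministic $\beta$ the restriction of $\Phi$ to $\beta^\perp$ is independent of $(z,\Phi\beta)$.

The second identity of Lemma A.1 now gives the formula for $h^{k+1}$. Since $\Psi^H\Psi/N\to I$, the limits for $w^{k+1}$ follow, and $U\Psi^Hh^{k+1}=u^{k+1}+o(\sqrt N)$. The first identity then gives the formula for $p^{k+1}$. ∎

### A.3 Proof of Lemma 5.2

*The spectral gap.* The blocks of $T$ have a deterministic spectrum lying strictly below $1$. For $\theta$ near $1$, put $K_\theta=T(I-\theta T)^{-1}$. Completing the square in an eigenbasis gives

$$\langle a+b,T(a+b)\rangle\le\langle a,K_\theta a\rangle+\|b\|^2/\theta.\tag{9}$$

Apply Lemma A.1 for $\lceil\log^2N\rceil$ steps. Take $v_1$ uniformly random, obtain $u_j$ by orthogonalizing $TGv_j$, and obtain $v_{j+1}$ by orthogonalizing $G^Hu_j$. The span of $V$ contains the shifted power iterates of $G^HTG$. It therefore contains a unit vector $V\beta$ whose Rayleigh quotient is $\lambda_{\max}(G^HTG)-o(N)$.

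Use (9) with $a=\Phi\beta$ and $b=U(\Psi^HV-\mathcal E)\beta$. Second moments give $\Phi^HK_\theta\Phi/N=(\alpha\operatorname{tr}K_\theta)I+o(1)$, where the trace is over one block. Also $\|b\|^2\le N+o(N)$. Hence

$$\lambda_{\max}(G^HTG)/N\le1/\theta+\alpha\operatorname{tr}K_\theta+o(1).$$

At $\theta=1$, the main term equals $1+k_1$ and has derivative $k_2-1<0$. By interlacing, the second eigenvalue of $L^HTL/N$ is at most $1+k_1-\gamma$ for a constant $\gamma>0$.

*A reference run.* Start the recursion of Lemma A.2 at $(c_0,\tau_0^2)=(q_0,q_0(1-q_0))$, and mark its iterates with bars. Take $J$ steps with $g=K(Y)p$. By (2), these steps have $b_j=k_1$ and leave $(c_j,\tau_j)$ unchanged. By (8),

$$\|\bar h^{j+1}-\bar h^j\|^2=\|\bar u^{j+1}-\bar u^j\|^2/N+o(1)=k_2\|\bar h^j-\bar h^{j-1}\|^2+o(1).$$

The recursion also gives

$$\bar u^J=T(L\bar w^{J-1}+\bar u^J-\bar u^{J-1}),\qquad L^H\bar u^J/N=\bar w^J+k_1\bar w^{J-1}.$$

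Thus $(\bar u^J-TL\bar w^J)/\sqrt N$ and $(L^HTL/N-1-k_1)\bar w^J$ both have norm $O(k_2^{J/2})+o(1)$. By the spectral gap, $(\bar w^J,\bar u^J/\sqrt N)$ lies within $O(k_2^{J/2})+o(1)$ of a phase multiple of the algorithm's initial state $(w^0,u^0/\sqrt N)$.

Continue the reference run with the maps in (3). Suppose $(c,\tau^2)=(q,q\sigma^2)$. Then $P=qZ+\tau\Xi$ is as in Lemma 5.1, and $\tau\Xi=\sigma^2P-q(Z-P)$. With $q'$ the next value in (3), Lemma 5.1 gives

$$b=-q',\qquad c'=q',\qquad \tau'^2=q'(1-q').$$

So the reference run follows (3) exactly, and $\|\bar w^{J+k}-x\|^2\to1-q_k$.

*Comparison.* The iterations (3) commute with a global phase, and $\|L\|=O(\sqrt N)$. The energy estimate changes the data by a factor $1+o(1)$. Apply (7) at the Gaussian approximations (8), whose limiting moments do not depend on $J$. By induction, the distance between the two runs after $k$ steps tends to zero as $N\to\infty$ and then $J\to\infty$. This argument also permits an $o(1)$ error in the computed eigenvector. ∎

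## B Lemmas for Theorem 4.1

We work in the model (6). "Poly" denotes a bound $M^{O(1)}$ with an absolute exponent that does not depend on $C_0$. Constants $C$ may depend on $S$.

### B.1 A Determinant Estimate

**Lemma B.1.** *Let $G'\in\mathbb C^{M\times d}$ be standard Gaussian. Let $J_1,J_2\in\mathbb R^{M\times n}$ represent $h\mapsto\operatorname{Re}G'h$ and $h\mapsto\operatorname{Im}G'h$. Let $(\omega_m,\delta_m)$ be independent pairs of bounded real random variables, independent of $G'$. Then, for $\lambda'\in\mathbb C$ and $y>0$,*

$$\mathbb E\big|\det\big(\lambda'I+J_1^T\operatorname{diag}(\omega)J_1+J_2^T\operatorname{diag}(\delta)J_2\big)\big|^2\le\mathcal D^2\prod_m\ \sum_{f,f'\in\mathcal F_m}|\mathbb Eff'|,$$

*where $\mathcal F_m$ is the list $(y,\ \omega_m,\ \delta_m,\ \omega_m\delta_m/y)$ and $\mathcal D=\mathrm{poly}\cdot2^{-n}n!\,e^{2|\lambda'|/y}y^{-E}$.*

*Proof.* By Cauchy–Binet, the determinant equals

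$$\sum_{I_1,I_2}\lambda'^{\,n-i}\,\Gamma_{I_1,I_2}\prod_{m\in I_1}\omega_m\prod_{m\in I_2}\delta_m,\qquad i=|I_1|+|I_2|\le n.$$

Here $\Gamma_{I_1,I_2}$ is the Gram determinant of the rows $I_1$ of $J_1$ and the rows $I_2$ of $J_2$. Every row is $\mathcal N(0,I_n/2)$, and rows with different $m$ are independent.

Add the rows in order of $m$, and let $j$ be the codimension of the current span. Adding one row multiplies $\Gamma$ by a variable with second moment $j(j+2)/4$. Adding both rows of index $m$ multiplies it by at most the product of their squared projected lengths. By Cauchy–Schwarz, this product has second moment at most $j(j+2)(j+4)(j+6)/16$.

These bounds exceed $(j/2)^2$ and $(j(j-1)/4)^2$, respectively, by factors at most $1+O(1/j)$. Each $j$ occurs at most once. Hence

$$\|\Gamma_{I_1,I_2}\|_{L^2}\le\mathrm{poly}\cdot2^{-i}\,n!/(n-i)!.$$

Since $(2|\lambda'|)^{n-i}/(n-i)!\le y^{n-i}e^{2|\lambda'|/y}$, each coefficient $\lambda'^{\,n-i}\Gamma_{I_1,I_2}$ has $L^2$ norm at most $\mathcal Dy^{M-i}$. Expand the square, use independence, and distribute $y^{M-i}$ over the indices $m$. ∎

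### B.2 Proof of Lemma 5.4

Condition on $R$. By the law of large numbers, we may assume that

$$\Lambda:=\sum R_m^2=(S+o(1))M,\qquad \sum R_m^{-2}\le(\tfrac12+o(1))M,\qquad \sum R_m^{-4}\le M.\tag{10}$$

We restrict to the high-probability event $\|G\|\le2\sqrt M$, $\|G^HR\|\ge1$. On bounded sets, $F_\ell$, its gradient and its Hessian are then poly-Lipschitz in $w$. The first two are also poly-Lipschitz in $\ell$.

Rotate $w$ so that $w=(c,h)$ with $c=1-t$, and put

$$p=Aw,\qquad e=p-R,\qquad s_m=|p_m|^2/R_m^2-1,\qquad \delta_m=\chi'(s_m),$$

$$a=\|h\|^2,\qquad b=\lambda^{-1}\sum\delta_m^2|p_m|^2,\qquad D=\sum R_m^2\delta_m^2.$$

We have $\chi'(s)=s/2$ for $|s|\le\nu$, and $\nu/2\le|\chi'(s)|\le\nu$ otherwise. Moreover,

$$\chi'^2\le\chi,\qquad \chi'^2\le s\chi'-\chi,\qquad s\chi'\le2\chi.\tag{11}$$

The half-gradient in $h$ is $g(h)=G^H(\delta_mp_m)_m+\lambda h$. Its real derivative is

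$$H=\lambda I+J_1^T\operatorname{diag}(\omega)J_1+J_2^T\operatorname{diag}(\delta)J_2,\qquad \omega_m=\delta_m+2\chi''(s_m)(1+s_m).$$

Here $J_1,J_2$ are formed from $G$ after multiplying row $m$ by $e^{-\mathrm i\arg p_m}$.

**Step 1: A violation forces a Kac–Rice integral to be large.**

If (a) fails, replace $h$ by a minimizer of $F_\ell(c,\cdot)$. Then $g(h)=0$ and $t\ge\ell/\kappa$.

If (b) fails and $C_1$ is large, then $2t\ge\|w-x\|^2\ge1/\mathrm{poly}$, because $\|\nabla F_\ell(x)\|=2\lambda$.

In either case, $F_\ell(w)\le F_\ell(x)$ gives, with slack $\lambda t^2$,

$$\sum R_m^2\chi(s_m)\le\lambda(2t-a).\tag{12}$$

Since $2\operatorname{Re}(\overline{p_m}e_m)=R_m^2s_m+|e_m|^2$, we have the identity

$$\operatorname{Re}\langle\nabla F_\ell(w),w-x\rangle-\big(F_\ell(w)-F_\ell(x)\big)=\sum\delta_m|e_m|^2+\sum R_m^2\big(s_m\delta_m-\chi(s_m)\big)+\lambda(a+t^2).$$

If (b) fails, the left side is $O(M^{-C_1})$. By (11) we then obtain, with slack $\lambda t^2/2$,

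$$-\sum\delta_m|e_m|^2\ge\lambda a+D.\tag{13}$$

Next, $g(0)=\chi'(c^2-1)\,c\,G^HR$ has norm at least $1/\mathrm{poly}$. As $g(h)$ is much smaller, $a\ge1/\mathrm{poly}$. The formula for $g(h)$ then gives $b\ge1/\mathrm{poly}$. These lower bounds do not depend on $C_1$ once it is large.

For fixed $(\ell,t)$, let $\mathcal B$ be the set of $h$ that satisfy (12) and half of these lower bounds on $a,b$. If $t<\ell/(2\kappa)$, require (13) as well. Let $\varphi_\eta$ be the density of $\mathcal N(0,\eta^2I_n)$, and define

$$\mathcal Z=\int_{\mathcal B}\varphi_\eta(g(h))\,\big|\det(H(h)+\mathrm i\ell^2I)\big|\,dh.$$

Choose a sufficiently small $\eta=1/\mathrm{poly}$, then $C_1$, then a sufficiently fine polynomial grid for $(\ell,t)$. After rounding, a violation gives a grid point and a vector $h_0$ with $\|g(h_0)\|\le\eta/M$. Because of the slack, the ball of radius $2\eta\sqrt n/\ell^2$ about $h_0$ lies in $\mathcal B$.

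Put $\Pi=(H(h_0)^2+\ell^4I)^{1/2}$, and substitute $h=h_0+\Pi^{-1}u$ with $\|u\|\le2\eta\sqrt n$. Since $\|H(h_0)\Pi^{-1}\|\le1$, the Lipschitz bounds give

$$\|g(h)\|^2\le\|u\|^2+O(\eta^2),\qquad |\det(H(h)+\mathrm i\ell^2I)|\ge\tfrac12\det\Pi.$$

So $\mathcal Z$ exceeds a positive constant. By Markov's inequality and a union bound over the grid, the lemma follows for large $C_0$ once we prove

$$\mathbb E\big[\mathcal Z\,;\ \|G\|\le2\sqrt M\,\big]\le\mathrm{poly}\cdot2^{-E}.\tag{14}$$

**Step 2: Conditioning.**

Fix $h$ and condition on $p\sim\mathcal{CN}(cR,aI)$. This fixes the vector $u=(\delta_mp_m)_m$, with $\|u\|^2=\lambda b$. The projection of $g(h)$ on $h^\perp\cong\mathbb C^{d-1}$ is $\mathcal{CN}(0,\lambda bI)$. Thus

$$\mathbb E[\varphi_\eta(g)\mid p]\le\mathrm{poly}\cdot(\pi\lambda b)^{-d}.$$

Now condition also on $G^Hu$. The part of $G$ between $h^\perp$ and $u^\perp$ remains standard Gaussian. Resampling the other parts produces a standard Gaussian matrix $G'$, independent of the conditioning. Let $H'$ be the corresponding Hessian, with the weights and phases held fixed.

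The difference $H-H'$ has rank at most $8$. It has polynomial norm with probability at least $\frac12$ over the resampling. As $\|(H'+\mathrm i\ell^2I)^{-1}\|\le\ell^{-2}$, the conditional expectation of the determinant in $\mathcal Z$ is at most $\mathrm{poly}\cdot\mathfrak D(s)$, where

$$\mathfrak D(s)=\mathbb E_{G'}|\det(H'+\mathrm i\ell^2I)|.$$

Integrate over $h$, using the volume element $\pi^da^{d-1}\,da/(d-1)!$. Divide the range of $b$ into polynomially many intervals $[b,(1+1/M)b]$. On each of them, $\sum\delta_m^2|p_m|^2/(\ell^2b)\le(M+1)/2$. The left side of (14) is therefore at most

$$\mathrm{poly}\cdot\sup_{a,b}\ \frac{e^{M/2}}{d!}\Big(\frac a{\lambda b}\Big)^d\int\mathfrak D(s)\,\rho(p)\,e^{-\sum\delta_m^2|p_m|^2/(\ell^2b)}\,dp.\tag{15}$$

Here $\rho$ is the density of $p$. The integral is restricted by the conditions defining $\mathcal B$, by the interval for $b$, and by $\|e\|^2\le2\Lambda t^2+8Ma$.

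**Step 3: A product bound for the density.**

Set

$$\zeta=t^2/a,\qquad y=\ell(1+b/a),\qquad \gamma=\ell\sqrt{b/a}\le y/2.$$

By (11) and (12),

$$D\le2\lambda t,\qquad b\le(1+2\nu)(2t-a).\tag{16}$$

In particular, $a+b\le3t\le6\zeta$. Below, $\epsilon$ denotes a quantity that can be made arbitrarily small by choosing $\kappa$ small, then $t_0$, then $\ell_0$, and finally $M$ large.

Expanding the square gives

$$\rho(p)=(\pi a)^{-M}\exp\Big(-\frac ca\|e\|^2-\frac ta\sum R_m^2s_m-\Lambda\zeta\Big).$$

We have $s_m=2\delta_m$ for $|s_m|\le\nu$, and $|s_m|\le4\chi(s_m)/\nu$ otherwise. Hence

$$\frac ta\Big|\sum R_m^2s_m\Big|\le\frac ta\Big(2\sqrt{\Lambda D}+\frac{8\lambda t}\nu\Big)\le\epsilon M\zeta+\sqrt\ell\,\frac D{a\ell}.$$

If $t\ge\ell/(2\kappa)$, put $\vartheta=0$. By (16), both $My$ and $D/(a\ell)$ are at most $3M\zeta\ell/t\le\epsilon M\zeta$.

If $t<\ell/(2\kappa)$, put $\vartheta=3\sqrt2$ and multiply $\rho$ by

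$$\exp\Big(-\frac\vartheta{a\ell}\Big(\sum\delta_m|e_m|^2+\lambda a+D\Big)\Big),$$

which is at least $1$ by (13). From $\lambda b\le(1+\kappa)D+(1+1/\kappa)\nu^2\|e\|^2$ we get

$$\frac{\lambda a+D}{a\ell}\ge(\tfrac12-\epsilon)My-\epsilon M\zeta.$$

Since $3\sqrt2/2>2.1$, in both cases

$$\rho(p)\,e^{-\sum\delta_m^2|p_m|^2/(\ell^2b)}\,dp\ \le\ e^{-(S-\epsilon)M\zeta-2.1My}\prod_m\mu_m(dp_m),\tag{17}$$

where

$$\mu_m(dp_m)=\frac1{\pi a}\exp\Big(-\frac{c_m|e_m|^2}a-\frac{\delta_m^2|p_m|^2}{\ell^2b}\Big)dp_m,\qquad c_m=c+\frac{\vartheta\delta_m}\ell.$$

Note that $|c_m-1|\le\epsilon$. This is where clipping is essential. We now drop all restrictions on $p$.

**Step 4: One frequency at a time.**

Use the coordinates $s_m$ and $\arg p_m$, and the standard Laplace bound

$$\int_{-\pi}^\pi e^{-\xi(1-\cos\theta)}\,d\theta\le\sqrt{2\pi/\xi}\,\min\{C,\ 1+1/(8\xi)+C/\xi^2\},$$

with $\xi=2c_mR_m|p_m|/a$.

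*The inner region $|s_m|\le\nu$.* Here $\omega_m=1+3\delta_m$. Let $\pi_m$ be the symmetric probability law on $|\delta|\le\nu/2$ with density proportional to $\exp(-(1-\nu)R_m^2\delta^2/(\ell^2b))$. Under this law,

$$\mathbb E\delta^2\le(1+\epsilon)\frac{\ell^2b}{2R_m^2}.$$

By the Laplace bound, the $\delta$-marginal of $\mu_m$ satisfies

$$\frac{d\mu_m}{d\pi_m}\le\gamma\,c_m^{-1/2}\exp\Big(C\nu+\frac{(1+\epsilon)a}{16R_m^2}+\frac{Ca^2}{R_m^4}\Big).$$

Symmetry of $\delta$ and the bound $|\delta|\le\kappa y$ give

$$\mathbb Ec_m^{-1}\le\exp\big((1+\epsilon)(t+\vartheta^2\mathbb E\delta^2/\ell^2)\big),\qquad \sum_{f,f'\in\mathcal F_m}|\mathbb Eff'|\le(1+y)^2\exp\big(\mathbb E\delta^2/y^2+C\nu\big).$$

Let $\mathsf I_m$ be the square root of the last sum multiplied by $\|d\mu_m/d\pi_m\|_{L^2(\pi_m)}$. Using $\vartheta^2\le18$ and $\ell^2b/y^2\le a/4$, we obtain

$$\mathsf I_m\le\gamma(1+y)\exp\Big(C\nu+(1+\epsilon)\Big[\frac t2+\frac{a/8+9b/2}{R_m^2}\Big]+\frac{Ca^2}{R_m^4}\Big).\tag{18}$$

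*The outer region $|s_m|>\nu$.* For a fixed value of $s_m$, the square root of the factor in Lemma B.1 is at most $2(y+|\omega_m|)$. Let $\mathsf O_m$ be the $\mu_m$-integral of this bound over the region.

On $\nu<|s_m|\le2\nu$ we have $|\omega_m|\le C$. The Laplace bound shows that this set has mass at most

$$C\gamma\,\frac{\kappa R_m}{\sqrt b}\,e^{-\kappa^2R_m^2/(8b)}\le\frac{C\gamma b^2}{(\kappa R_m)^4}.$$

On $|s_m|>2\nu$ we have $|\omega_m|\le y$. Splitting at $|p_m|=R_m/2$ bounds the mass of this set by

$$2e^{-\kappa^2R_m^2/(16b)}+\frac{4b}{\kappa^2a}e^{-R_m^2/(8a)}\le\frac{Cb(a+b)}{(\kappa R_m)^4}.$$

Since $y=\gamma(a+b)/\sqrt{ab}$ and $a+b\le3t$,

$$\mathsf O_m\le\gamma(1+y)\,\frac{Ct\zeta}{(\kappa R_m)^4}.\tag{19}$$

**Step 5: Combining the estimates.**

Fix the set of outer indices and the values of $p_m$ on it. Apply Cauchy–Schwarz under the product of the laws $\pi_m$ over the inner indices, followed by Lemma B.1 with $\lambda'=\lambda+\mathrm i\ell^2$. Integrating over the outer values and summing over the sets gives

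$$\int\mathfrak D(s)\prod_md\mu_m\le\mathcal D\prod_m(\mathsf I_m+\mathsf O_m).$$

By (10), (18) and (19), the last product is at most

$$\gamma^M\exp\Big((1+\epsilon)My+M\Big[\frac t2+\frac a{16}+\frac{9b}4\Big]+\epsilon M\zeta\Big).$$

By (16) and the arithmetic–geometric mean inequality,

$$\frac t2+\frac a{16}+\frac{9b}4\le5t-\frac{35}{16}a+\epsilon\zeta\le\Big(\frac{20}7+\epsilon\Big)\zeta.$$

The exponent in $\mathcal D$ satisfies $2|\lambda'|/y\le My+2$. Together with (17), the terms in $y$ and $\zeta$ add up to

$$-\Big(S-\frac{20}7-\epsilon\Big)M\zeta-(0.1-\epsilon)My.$$

This is nonpositive because $S\ge3$.

Finally, $a/(\lambda b)=2/(M\gamma^2)$. By Stirling's formula, the remaining factors in (15) are, up to poly,

$$\frac{e^{M/2}\,n!}{2^n\,d!}\Big(\frac2M\Big)^d\Big(\frac\gamma y\Big)^E\le C\Big(1-\frac EM\Big)^de^{E/2}\,2^{-E}\le Ce^{E^2/(2M)}\,2^{-E}.$$

Since $E=O(\log M)$, this proves (14). ∎

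## C Proof of Lemma 5.3

Align the phase of $x$ with $w$, so that $v=w-x$ has $\langle x,v\rangle$ real. Since $Q$ is quadratic,

$$Q(w)-Q(x)=Q'(x)v+Q(v)=Q'(w)v-Q(v).$$

The first expression gives $f(w)\ge\frac45\mu\|v\|\ge4B\|v\|^2$. The second gives

$$\operatorname{Re}\langle\xi,v\rangle\ge f(w)-B\|v\|^2\ge\tfrac34f(w).$$

By polarization, $\|Q'(w)u\|_1\le2B\|w\|\|u\|$. Hence $\mu\le2B$ and $\|\xi\|\le4B$. After one step, the squared distance is at most

$$\|v\|^2-\frac{f(w)^2}{2\|\xi\|^2}\le\Big(1-\frac{\mu^2}{50B^2}\Big)\|v\|^2.\qquad∎$$
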